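# On the Polynomial-Time Learnability of Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A second umbrella is worth less than the first. A sensor adds little when placed next to another, and a summary gains little from repeating itself. Set functions with such diminishing returns are called *submodular*. Balcan and Harvey showed that monotone submodular functions on $n$ elements can be learned from random examples in polynomial time within a factor $O(\sqrt n)$, and that a factor $\tilde\Omega(n^{1/3})$ is unavoidable. We close this gap up to logarithmic factors. Our algorithm, Peel-and-Prune Coverage (PPC), attains a factor $O(n^{1/3})$ **in polynomial time**, under any distribution and without queries. Its hypothesis is itself submodular, and it extends to noisy labels, buy-or-decline feedback and pairwise comparisons. PPC builds its features from the data by computing minimum cuts. In contrast, we prove that no fixed feature map with inverse-polynomial margin improves on the exponent $1/2$.

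## 1 Introduction

Submodular functions describe the value of a bundle of goods, the information in a set of measurements, and the diversity of a summary. Much is known about optimizing them. Often, however, the function is unknown, and we only see its values on the sets that happened to occur.

Balcan and Harvey [2] formalized this situation as *Probably Mostly Approximately Correct* (PMAC) learning. Given labeled sets from an unknown distribution, a polynomial-time learner must predict the value of most future sets within a multiplicative factor. They gave an algorithm with factor $O(\sqrt n)$ and a lower bound of $\tilde\Omega(n^{1/3})$. To our knowledge, no polynomial-time algorithm has since improved the exponent $1/2$.

In this work, we ask: *what factor can an efficient learner achieve from random examples alone?* There are reasons to expect $\sqrt n$. It is essentially optimal for the larger class of XOS functions [1, 3], and for approximating a submodular function everywhere from value queries [11, 18]. Moreover, the existence of a better succinct approximation would not answer the question. The learner must also find it, without evaluating a single marginal gain of the target.

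We show that the answer is $n^{1/3}$ up to logarithmic factors. Our contributions are:

- We reduce learning to fitting upper and lower bounds on observed sets (Section 3).
- We prove that every fixed feature map has exponentially small margin at factor $n^{1/2-\Omega(1)}$ (Section 4).
- We give a polynomial-time proper learner with factor $O(n^{1/3})$ (Section 5, Theorem 5.3).
- We obtain the same exponent from pairwise comparisons, improving the $O(\sqrt n)$ separation of Balcan, Vitercik and White [4] (Corollary 5.4).

## 2 Preliminaries on Submodular Functions and Poisson Processes

**Submodular functions** are defined on the subsets of $V=\{1,\dots,n\}$. We write $f(i\mid F)=f(F\cup\{i\})-f(F)$.

**Definition 2.1 (Monotone Submodular Functions).** $\mathcal F_n$ is the class of $f:2^V\to[0,\infty)$ with $f(\emptyset)=0$ and $f(i\mid F)\ge f(i\mid F')\ge0$ for all $i\in V$ and $F\subseteq F'\subseteq V$.

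Such functions are subadditive, and for all $S,F\subseteq V$,
$$f(S)\le f(F)+\sum_{i\in S}f(i\mid F).\tag{1}$$
Requiring $f(\emptyset)=0$ loses nothing. A positive offset can be assigned to one extra element that is added to every example.

We say that $S$ *hits* $T$ if $S\cap T\ne\emptyset$. The binary-valued members of $\mathcal F_n$ are the disjunctions $S\mapsto\mathbf 1[S\text{ hits }T]$. Our hypotheses are scaled mixtures of them.

**Definition 2.2 (Coverage Function).** A *coverage function with $r$ terms* is $c(S)=\sum_{p=1}^r w_p\mathbf 1[S\text{ hits }T_p]$, where $w_p\ge0$ and $T_p\subseteq V$. Every coverage function is in $\mathcal F_n$.

**Poisson processes** model independent arrivals in time. We use them only in the analysis, through the following case of the Mecke equation [14].

**Fact 2.3 (Summing over Arrivals).** Let finitely many types $j$ arrive on $[0,t]$ as independent Poisson processes with rates $\rho_j$. Let $\Pi_x$ be the set of types that arrived strictly before time $x$. For any nonnegative function $H$,
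$$\mathbb E\sum_{\text{arrivals }(x,j)}H(j,\Pi_x)=\int_0^t\sum_j\rho_j\,\mathbb E\,H(j,\Pi_x)\,dx.$$

## 3 Submodular Learning

**Definition 3.1 (PMAC Learning [2]).** An algorithm *PMAC-learns $\mathcal F_n$ with factor $\alpha$* if the following holds for every $f\in\mathcal F_n$, every distribution $\mathcal D$ on $2^V$, and all $\varepsilon,\delta\in(0,1)$. From independent examples $(S,f(S))$ with $S\sim\mathcal D$, it outputs an efficiently evaluable $h$ such that, with probability at least $1-\delta$,
$$\Pr_{S\sim\mathcal D}\big[h(S)\le f(S)\le\alpha h(S)\big]\ge1-\varepsilon.$$
Its running time must be polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the bit length of the rational labels.

### 3.1 Ceilings and Floors

A label bounds the target both from above and from below. These bounds play different roles in our algorithm, so we separate them.

**Definition 3.2 (Instance).** An *instance* consists of *ceilings* $(B_j,u_j)_{j\in J}$ and *floors* $(A_k,\ell_k)_{k\in K}$, where $B_j,A_k\subseteq V$ and $u_j,\ell_k$ are nonnegative rationals. It is *feasible* if some $f\in\mathcal F_n$ has $f(B_j)\le u_j$ and $f(A_k)\ge\ell_k$ for all $j,k$.

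An example $(S,f(S))$ supplies one ceiling and one floor. We seek a coverage function that stays below every ceiling and reaches a $1/\alpha$ fraction of every floor. This is a linear program with a variable for each $T\subseteq V$. The computational difficulty is to choose useful sets $T$ among the $2^n$ candidates.

### 3.2 A Toy Example

Take $q$ hidden groups of $q$ elements each, and $q$ further elements that serve as padding. Let $f$ count the groups that a set hits. A *cheap* example is one random group, and has value $1$. An *expensive* example has one random element from each group, and has value $q$. Both kinds also include each padding element independently with probability $1/2$.

Consider three kinds of features.

- **Single elements** are equally frequent in cheap and expensive examples, so no linear threshold separates the two.
- **Hitting a given cheap example** says little, because almost every two examples share padding.
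- **Hitting a given group** has probability $1/q$ for cheap examples and $1$ for expensive ones.

The third feature can be found inside a cheap example by comparing the size of a subset with the probability that another cheap example hits it. This ratio is $q^2$ for the group, and at most $4q$ for any subset that contains padding. Section 5 shows that a search for such *large, rarely hit* subsets is the main ingredient needed for every submodular target.

## 4 Theoretical Analysis of Fixed-Feature Learners

**Overview.** The learner of [2] fits a linear function of the indicator vector of $S$. It is natural to try richer features, such as monomials or a kernel. We show that even the task of separating small values from large ones defeats this approach, if a margin is required.

**Definition 4.1 (Margin at a Gap).** Let $\phi$ map $2^V$ into the unit ball of a real Hilbert space. It *separates $f$ at threshold $D$ and gap $\alpha$ with margin $\gamma$* if some unit vector $w$ and some $\theta\in\mathbb R$ satisfy
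$$f(S)\le D\implies\langle w,\phi(S)\rangle\le\theta-\gamma,\qquad f(S)\ge\alpha D\implies\langle w,\phi(S)\rangle\ge\theta+\gamma.$$

**Theorem 4.2 (Failure of Fixed Features).** Let $\alpha\ge2$ and $D\ge1$ be integers with $n\ge160\alpha^2D^3$. For every $\phi$, there is a coverage function $f$ such that any separation of $f$ at threshold $D$ and gap $\alpha$ has margin at most $2^{1-D/2}$.

An inverse-polynomial margin therefore requires $\alpha=\Omega(\sqrt{n/\log^3n})$. At gap $O(n^{1/3})$, the margin can be forced down to $2^{-\Omega(n^{1/9})}$. The proof is in Appendix A. The learner below avoids this obstacle by choosing its features after seeing the data.

## 5 Peel-and-Prune Coverage (PPC)

**Notation.** Let $g=\lceil n^{1/3}\rceil$. For nonnegative weights $\beta$ on the ceilings and $\nu$ on the floors, define the *hitting weights*
$$h_\beta(T)=\sum_{j:\,B_j\text{ hits }T}\beta_j,\qquad h_\nu(T)=\sum_{k:\,A_k\text{ hits }T}\nu_k.$$

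We build the hypothesis one disjunction at a time, while reweighting the constraints. A set $T$ is *useful* if $h_\nu(T)>h_\beta(T)$: adding it helps the floors more than it costs the ceilings. We must find a useful set efficiently whenever the weighted floors exceed the weighted ceilings by a large multiple of $g$.

### 5.1 Finding a Disjunction at a Single Scale

We first outline the argument when all ceilings equal $1$ and $\beta,\nu$ are probability distributions. Fix $\lambda>0$. Repeatedly *peel* off a subset $W$ of some ceiling set with $h_\beta(W)<|W|/\lambda$. Let $R$ be the set of elements that remain. Suppose that no peeled part and no singleton is useful.

*The peeled parts carry little value.* Each has value at most $1$, and their total hitting weight is at most $n/\lambda$. So they contribute at most $n/\lambda$ to the average floor.

*The remainder is almost spanned by a few examples.* Let ceiling sets arrive at rates $\beta_j$ for time $t$, and let $F$ be their union, so that $\mathbb Ef(F)\le t$. Inside $R$, every large subset of a ceiling set is hit often. If marginal values stayed large, a typical ceiling set would collect value from many different arrivals and exceed its ceiling. Quantitatively, the expected marginals over $F$ of its elements in $R$ sum to at most $\lambda/t$. The same holds for a typical floor set, as no singleton is useful.

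By (1), the average floor is at most
$$n/\lambda+t+\lambda/t,$$
which is $3n^{1/3}$ for $t=n^{1/3}$ and $\lambda=n^{2/3}$. The marginals of $f$ occur only in this analysis. Peeling needs just the intersection pattern of the observed sets.

### 5.2 General PPC Formulation

In general the values vary widely, and a ceiling that is too expensive cannot be used to span a given floor. A second phase, *pruning*, either finds a useful set or shows that few floors depend on such ceilings.

Assume that all $u_j,\ell_k$ are positive and $\sum_j\beta_ju_j=1$. Set $\lambda=g^2/4$, and define integer *levels* $a(j)$ and $b(k)$ by
$$2^{a(j)-1}<u_j\le2^{a(j)},\qquad g\,2^{b(k)}<\ell_k\le2g\,2^{b(k)}.$$

**Algorithm 1 (Candidate Disjunctions).**

1. **Peel.** Set $R=V$. While some $j\in J$ and $W\subseteq B_j\cap R$ satisfy $\lambda u_jh_\beta(W)<|W|$, list $W$ and remove it from $R$.
2. **Prune.** Mark all floors *alive*. For each $s\in\{b(k):k\in K\}$ in increasing order, start with $T_s=\emptyset$. While some $i\in V$ satisfies
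$$\sum_{k\text{ alive}:\ b(k)\le s,\ i\in A_k}\nu_k\;>\;2\sum_{j:\ a(j)\le s,\ i\in B_j}\beta_j,$$
add $i$ to $T_s$ and mark all floors in the left sum *pruned*. When no such $i$ remains, list $T_s$.

Pruning does not change $\nu$ or $h_\nu$.

**Lemma 5.1 (A Useful Set Is Listed).** Algorithm 1 can be run in polynomial time. If the instance is feasible and $\sum_k\nu_k\ell_k>24g$, then some listed $T$ has $h_\nu(T)>h_\beta(T)$.

PPC calls Algorithm 1 within a multiplicative-weights loop (Algorithm 2 in Appendix B.2), and then subsamples the resulting terms.

### 5.3 Theoretical Guarantees

**Theorem 5.2 (Fitting Ceilings and Floors).** There is a deterministic polynomial-time algorithm that, on any instance, either correctly reports infeasibility or returns a coverage function $c$ with
$$c(B_j)\le u_j\quad(j\in J),\qquad c(A_k)\ge\frac{\ell_k}{75g}\quad(k\in K).$$

We state the learning guarantee for *interval examples* $(S,\ell,u)$, where $0\le\ell\le u\le\infty$ and $\ell$ is finite.

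**Theorem 5.3 (Polynomial-Time Learning).** Let $\alpha=150\lceil n^{1/3}\rceil$ and $L=\ln(2n/(\varepsilon\delta))$. Given $O(nL(n+L)/\varepsilon)$ independent interval examples from any distribution, PPC runs in polynomial time. It reports infeasibility only if no member of $\mathcal F_n$ is consistent with the sample. With probability at least $1-\delta$, it either makes this report or returns a coverage function $h$ with $O(nL)$ terms such that
$$\Pr\big[h(S)\le u\ \text{ and }\ \ell\le\alpha h(S)\big]\ge1-\varepsilon.$$
In particular, taking $\ell=u=f(S)$, **PPC PMAC-learns $\mathcal F_n$ with factor $150\lceil n^{1/3}\rceil$.**

For suitable constants $\varepsilon,\delta$, every learner with polynomially many examples needs a factor $\tilde\Omega(n^{1/3})$, even for matroid rank functions [2]. So the exponent in Theorem 5.3 is optimal.

Intervals also cover weaker supervision. A noisy label $y$ with $y\le f(S)\le\rho y$ gives the interval $[y,\rho y]$, and $h/\rho$ then has factor $\rho^2\alpha$. A buyer who accepts a bundle at price $p$ gives $[p,\infty]$, and one who declines gives $[0,p]$. We can even dispense with numerical labels.

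**Corollary 5.4 (Learning from Comparisons).** Let $f\in\mathcal F_n$. Suppose that the learner draws unlabeled sets from $\mathcal D$, and may only ask whether $f(X)\le f(Y)$ for sets $X,Y$ it has drawn. In time polynomial in $n,1/\varepsilon,1/\delta$, it can output an efficiently evaluable score $H$ such that, with probability at least $1-\delta$,
$$\Pr_{S,S'\sim\mathcal D}\big[f(S')>1200g\,f(S)\ \text{ and }\ H(S')\le H(S)\big]\le\varepsilon.$$

All proofs for this section are in Appendix B.

## 6 Related Work

**Distribution-free learning of set functions.** The closest work is [2]. Its learner uses the approximation of Goemans et al. [11] by the square root of a linear function. Later work treats XOS and subadditive functions [1, 3], bounded curvature [12], and comparisons [4]. These results retain the exponent $1/2$ on general monotone submodular functions. Much smaller factors are possible under the uniform distribution [10], whereas we allow any distribution.

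**Coverage functions.** Badanidiyuru et al. [1] showed that coverage functions can be sparsified by sampling, and our subsampling step follows their idea. Feldman and Kothari [9] showed that accurate distribution-free learning of coverage functions is as hard as learning disjoint DNF formulas. Thus the existence of a coverage approximation does not by itself give an efficient learner. Devanur et al. [8] bounded the best factor for approximating $\mathcal F_n$ by coverage functions between $\tilde\Omega(n^{1/3})$ and $\tilde O(\sqrt n)$. Theorem 5.2, applied to all $2^n$ sets, also gives $O(n^{1/3})$ for that existence question.

**Algorithmic tools.** Each peeling step is a maximum-weight closure problem [15]. Algorithm 2 is a version of Young's method for mixed packing and covering [19]. That a random sample nearly spans a matroid is a theme of Karger's work [13]. Lemma B.1 is the submodular form of the familiar fact that elements from distinct layers of a chain of flats are independent. Our main new step is Lemma 5.1.

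**Margin lower bounds.** Theorem 4.2 uses Sherstov's pattern matrix method [16] and a dual polynomial on square nodes in the style of Špalek [17]. Composition with a gapped outer function was studied by Bouland et al. [6]. We tune these tools to a gap of nearly $\sqrt n$.

## 7 Implications

The best polynomial-time PMAC factor for monotone submodular functions is $n^{1/3}$ up to logarithmic factors. Since the lower bound of [2] is information-theoretic, unlimited computation cannot improve this exponent.

The result also separates two tasks whose best known efficient algorithms shared the exponent $1/2$. Approximating *every* value from polynomially many chosen queries requires a factor $\Omega(\sqrt{n/\log n})$ [18]. Approximating *most* values under an arbitrary distribution allows a polynomially smaller factor, with no queries.

We have not optimized the constants, and we do not determine the logarithmic factor. Theorem 4.2 concerns margins, and leaves open the power of polynomially many fixed features with exponentially small margin.

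# Appendix

## A Proofs for Section 4: Theoretical Analysis of Fixed-Feature Learners

### A.1 Theorem 4.2: Failure of Fixed Features

**Proof strategy.** We construct a distribution of low-value sets and one of high-value sets with equal low-order moments. We then hide the relevant coordinates, so that a fixed feature map has nearly the same mean under both.

*Proof of Theorem 4.2.*

**1. Match moments in one block.** Let $\Lambda=40\alpha$, and consider the $D+2$ nodes $X=\{0,1\}\cup\{\Lambda j^2:1\le j\le D\}$. The divided-difference weights
$$\omega_x=\prod_{y\in X\setminus\{x\}}(x-y)^{-1}$$
satisfy $\sum_x\omega_xp(x)=0$ for every polynomial $p$ of degree at most $D$. The weights $\omega_0$ and $\omega_1$ have opposite signs, and $|\omega_0|^{-1}=\Lambda^D(D!)^2$. For $1\le j\le D$,
$$|\omega_{\Lambda j^2}|^{-1}=(\Lambda j^2-1)\,\Lambda^D\,\frac{(D+j)!\,(D-j)!}{2}\ge\frac{\Lambda j^2}{4}\,|\omega_0|^{-1}.$$
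Hence $\sum_j|\omega_{\Lambda j^2}|\le(7/\Lambda)|\omega_0|$.

Let $\mu_0$ be the probability distribution proportional to $|\omega_x|$ on the nodes whose weight has the sign of $\omega_0$. Define $\mu_1$ likewise on the other nodes. The normalizing constants agree because $\sum_x\omega_x=0$. So $\mu_0$ and $\mu_1$ have equal moments up to order $D$, while
$$\mu_0(0)\ge1-7/\Lambda,\qquad\mu_1(0)=0.$$

**2. Combine blocks.** Let $I$ consist of $\alpha D$ blocks of $\Lambda D^2$ indices each. For $e\in\{0,1\}$, draw $y\in\{\pm1\}^I$ as follows. Independently in each block, draw a count from $\mu_e$, set a uniformly random subset of that size to $+1$, and set the rest to $-1$. Write $\mathbb E_e$ for the resulting expectation.

For $U\subseteq I$, let $\chi_U(y)=\prod_{i\in U}y_i$ and $\psi(U)=\mathbb E_1\chi_U-\mathbb E_0\chi_U$. Given the count in a block, the mean of a product of $d$ of its coordinates is a polynomial of degree at most $d$ in that count. Thus $\psi(U)=0$ for $|U|\le D$. Also $|\psi(U)|\le2$ for all $U$.

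For $e=1$, all $\alpha D$ blocks contain a $+1$. For $e=0$, more than $D$ blocks contain a $+1$ with probability at most
$$\binom{\alpha D}{D}(7/\Lambda)^D\le(7\mathrm e/40)^D\le2^{-D}.$$

**3. Hide the coordinates.** Identify $I\times\{1,2\}\times\{\pm1\}$ with a subset of $V$. It has $160\alpha^2D^3\le n$ elements. Encode $x\in\{\pm1\}^{I\times\{1,2\}}$ as $S(x)=\{(i,s,x_{i,s}):i\in I,\ s\in\{1,2\}\}$.

For $\sigma\in\{1,2\}^I$ and $\tau\in\{\pm1\}^I$, let $f_{\sigma,\tau}(S)$ count the blocks that contain an index $i$ with $(i,\sigma_i,\tau_i)\in S$. This is a coverage function. Draw $y$ as above, put $x_{i,\sigma_i}=\tau_iy_i$, and choose the other coordinates of $x$ uniformly and independently. Then $f_{\sigma,\tau}(S(x))$ is the number of blocks in which $y$ has a $+1$.

Expand $\phi(S(x))=\sum_Z\hat\phi(Z)\chi_Z(x)$. Parseval's identity gives $\sum_Z\|\hat\phi(Z)\|^2\le1$. With $U_\sigma=\{(i,\sigma_i):i\in U\}$,
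$$\Delta_{\sigma,\tau}:=\mathbb E_1\phi(S(x))-\mathbb E_0\phi(S(x))=\sum_{U\subseteq I}\psi(U)\chi_U(\tau)\hat\phi(U_\sigma).$$
For uniform $\sigma$, a fixed $Z$ has the form $U_\sigma$ with probability at most $2^{-|Z|}$. Averaging over uniform $\tau$ and then over $\sigma$ gives
$$\mathbb E\|\Delta_{\sigma,\tau}\|^2=\mathbb E_\sigma\sum_{|U|>D}\psi(U)^2\|\hat\phi(U_\sigma)\|^2\le4\cdot2^{-D}.$$
Fix $\sigma,\tau$ with $\|\Delta_{\sigma,\tau}\|\le2\cdot2^{-D/2}$, and let $f=f_{\sigma,\tau}$.

**4. Bound the margin.** Let $w,\theta,\gamma$ be as in Definition 4.1. The empty set gives $\theta-\gamma\ge-1$, so $\langle w,\phi(S)\rangle\le\theta-\gamma+2$ for every $S$. By Step 2,
$$\mathbb E_0\langle w,\phi\rangle\le\theta-\gamma+2\cdot2^{-D},\qquad\mathbb E_1\langle w,\phi\rangle\ge\theta+\gamma.$$
Subtracting gives $2\gamma\le\|\Delta_{\sigma,\tau}\|+2\cdot2^{-D}$. Hence $\gamma\le2^{1-D/2}$. ∎

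## B Proofs for Section 5: Peel-and-Prune Coverage

### B.1 Lemma 5.1: A Useful Set Is Listed

We start with the inequality that limits how much value one set can collect from a sequence of others. A maximum over the empty set is taken to be $0$.

**Lemma B.1 (Chain Inequality).** For $f\in\mathcal F_n$ and any sets $S,C_1,\dots,C_p\subseteq V$,
$$\sum_{r=1}^p\ \max_{i\in S\cap C_r}f(i\mid C_1\cup\dots\cup C_{r-1})\le f(S).$$

*Proof.* Choose a maximizer $i_r$ whenever $S\cap C_r\ne\emptyset$. The elements chosen before $i_r$ lie in $C_1\cup\dots\cup C_{r-1}$. So the $r$-th term is at most the marginal value of $i_r$ over those elements. These marginals telescope to the value of a subset of $S$. ∎

**Proof strategy.** Assuming that no listed set is useful, we bound the contributions of the peeled parts and of the pruned floors. We then bound the remaining marginals on the ceilings, using one Poisson process per level, and transfer that bound to the surviving floors.

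*Proof of Lemma 5.1.*

**1. Running time.** Fix $j$ and $R$, and build a network with these arcs:

- capacity $1$ from the source to each $i\in B_j\cap R$;
- infinite capacity from $i$ to each $j'\in J$ with $i\in B_{j'}$;
- capacity $\lambda u_j\beta_{j'}$ from $j'$ to the sink.

The cheapest cut whose source side contains exactly the elements $W$ costs $|B_j\cap R|-|W|+\lambda u_jh_\beta(W)$. So one minimum cut finds a part to peel from $B_j$, if there is one. Parts are nonempty and disjoint, so $(n+1)|J|$ cuts suffice. Pruning has at most $|K|$ rounds, and adds each element at most once per round.

Now let $f$ witness feasibility, and assume that $h_\nu(T)\le h_\beta(T)$ for every listed $T$. We show that $\sum_k\nu_k\ell_k\le24g$.

**2. The peeled parts.** Let $\mathcal W$ be the collection of peeled parts. If $W$ was peeled from $B_j$, then $f(W)h_\nu(W)\le u_jh_\beta(W)<|W|/\lambda$. The parts are disjoint and $n\le g^3$, so
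$$\sum_{W\in\mathcal W}f(W)h_\nu(W)\le n/\lambda\le4g.\tag{2}$$

From now on, $R$ is the final remainder. Every $W\subseteq B_j\cap R$ satisfies $|W|\le\lambda u_jh_\beta(W)$. Given $z\in[0,\infty)^V$, apply this to $W=\{i\in B_j\cap R:z_i>v\}$ and integrate over $v>0$. This gives
$$\sum_{i\in B_j\cap R}z_i\le\lambda u_j\sum_{j'\in J}\beta_{j'}\max_{i\in B_{j'}\cap B_j}z_i.\tag{3}$$

**3. The pruned floors.** Let $d_s$ be the total $\nu$-weight pruned in round $s$. Each element added to $T_s$ prunes new weight exceeding twice the $\beta$-weight of the ceilings of level at most $s$ that contain it. So the ceilings of level at most $s$ contribute at most $d_s/2$ to $h_\beta(T_s)$. Every floor pruned in this round hits $T_s$. Therefore
$$d_s\le h_\nu(T_s)\le h_\beta(T_s)\le\frac{d_s}2+\sum_{j:\,a(j)>s}\beta_j,$$
and $d_s\le2\sum_{j:\,a(j)>s}\beta_j$.

A floor pruned in round $s$ has $\ell_k\le2g\,2^s$. Since $\sum_{s<a(j)}2^s=2^{a(j)}<2u_j$,
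$$\sum_{k\text{ pruned}}\nu_k\ell_k\le4g\sum_j\beta_j\sum_{s<a(j)}2^s\le8g.\tag{4}$$

Let $K^*$ be the set of floors alive at the end. For every $i\in V$ and every integer $s$,
$$\sum_{k\in K^*:\ b(k)\le s,\ i\in A_k}\nu_k\le2\sum_{j:\ a(j)\le s,\ i\in B_j}\beta_j.\tag{5}$$
If $s$ is a floor level, this holds when round $s$ ends, and later rounds only decrease the left side. For any other $s$, use the largest floor level below $s$. If there is none, the left side is zero.

**4. Poisson arrivals.** Let $t=g/4$ and $m_s=\sum_{j:\,a(j)=s}\beta_j$. For each level $s$ with $m_s>0$, let the ceilings of that level arrive on $[0,t]$ at rates $\beta_j/m_s$. Let $G_s(x)$ be the union of the level-$s$ sets that arrive strictly before time $x$.

For every integer $s$, let $F_s$ be the union of all arriving sets of level at most $s$, and put
$$z_i(s)=\mathbb E\,f(i\mid F_s).$$
The sets $F_s$ grow with $s$, so $z_i(s)$ is nonnegative and nonincreasing in $s$. Each level $r$ has at most $t$ expected arrivals, each of value at most $2^r$. Subadditivity gives
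$$\mathbb Ef(F_s)\le t\sum_{r\le s}2^r=\frac g2\,2^s.\tag{6}$$

Fix a level $s$ with $m_s>0$. For each arrival $(x,j)$ at this level, apply (3) to the vector $(f(i\mid G_s(x)))_{i\in V}$. Sum over these arrivals, and apply Lemma B.1 with $S=B_{j'}$ for each $j'$. Almost surely,
$$\begin{aligned}\sum_{(x,j)}\ \sum_{i\in B_j\cap R}f(i\mid G_s(x))&\le\lambda2^s\sum_{j'}\beta_{j'}\sum_{(x,j)}\ \max_{i\in B_{j'}\cap B_j}f(i\mid G_s(x))\\&\le\lambda2^s\sum_{j'}\beta_{j'}f(B_{j'})\le\lambda2^s.\end{aligned}$$
Take expectations using Fact 2.3. Since $G_s(x)\subseteq F_s$, we have $\mathbb Ef(i\mid G_s(x))\ge z_i(s)$, and hence
$$\frac t{m_s}\sum_{j:\,a(j)=s}\beta_j\sum_{i\in B_j\cap R}z_i(s)\le\lambda2^s.$$
Multiply by $m_s/t$ and sum over the levels. As $\lambda/t=g$,
$$\sum_j\beta_j\sum_{i\in B_j\cap R}z_i(a(j))\le g\sum_sm_s2^s\le2g\sum_j\beta_ju_j=2g.\tag{7}$$

**5. The surviving floors.** For fixed $i$ and $v>0$, the set $\{s:z_i(s)>v\}$ is empty, or is all of $\mathbb Z$, or consists of the integers up to some bound. In each case (5) applies to it. Integrating over $v$ gives
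$$\sum_{k\in K^*:\ i\in A_k}\nu_kz_i(b(k))\le2\sum_{j:\ i\in B_j}\beta_jz_i(a(j)).$$
Summing over $i\in R$ and using (7),
$$\sum_{k\in K^*}\nu_k\sum_{i\in A_k\cap R}z_i(b(k))\le4g.\tag{8}$$

For each floor, use subadditivity over the peeled parts, apply (1) to $A_k\cap R$ and $F_{b(k)}$, and take expectations:
$$\ell_k\le f(A_k)\le\sum_{W\in\mathcal W}f(W)\mathbf 1[A_k\text{ hits }W]+\mathbb Ef(F_{b(k)})+\sum_{i\in A_k\cap R}z_i(b(k)).$$
By (6) and the definition of $b(k)$, the middle term is at most $\ell_k/2$. Multiply by $\nu_k$ and sum over $K^*$. Equations (2) and (8) give
$$\frac12\sum_{k\in K^*}\nu_k\ell_k\le4g+4g.$$
Together with (4), we obtain $\sum_k\nu_k\ell_k\le16g+8g=24g$. ∎

### B.2 Theorem 5.2: Fitting Ceilings and Floors

*Proof of Theorem 5.2.*

**1. Remove zeros.** Let $Z$ be the union of the sets $B_j$ with $u_j=0$. Any feasible $f$ has $f(Z)=0$, and so $f(S\setminus Z)=f(S)$ for all $S$. Delete $Z$ from the ground set and from all constraints, keeping the same $g$. Lemma 5.1 still applies, since it uses only $|V|\le g^3$. Our disjunctions will avoid $Z$, so the zero ceilings hold automatically.

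Discard all constraints with value zero. If no floor remains, return $c=0$. Otherwise add the vacuous ceiling $(\emptyset,1)$, so that $J\neq\emptyset$.

**2. The algorithm.** Let $M=|J|+|K|$ and $N=2\lceil\log_2M\rceil+1$. For a coverage function $c$, define the loads
$$x_j=c(B_j)/u_j,\qquad y_k=25g\,c(A_k)/\ell_k.$$
Call floor $k$ *active* if $y_k<N$.

**Algorithm 2 (Fitting).** Start with $c=0$ and all $P_j=Q_k=1$. While some floor is active:

- Put $P=\sum_jP_j$ and $Q=\sum_{k\text{ active}}Q_k$. Set $\beta_j=P_j/(Pu_j)$. Set $\nu_k=25g\,Q_k/(Q\ell_k)$ for active $k$, and $\nu_k=0$ otherwise.
- Run Algorithm 1 and choose a listed $T$ with $h_\nu(T)>h_\beta(T)$. If there is none, report infeasibility and stop.
- Add $w\mathbf 1[\,\cdot\text{ hits }T]$ to $c$, where
$$w=\tfrac12\min\Big(\{u_j:B_j\text{ hits }T\}\cup\{\ell_k/(25g):k\text{ active},\ A_k\text{ hits }T\}\Big).$$
- Let $\Delta x_j,\Delta y_k$ be the increases in the loads. Multiply each $P_j$ by $1+\Delta x_j$. For each floor that was active, multiply $Q_k$ by $1-\Delta y_k$.

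When no floor is active, return $c/(3N)$.

**3. Correctness.** In every iteration, $\sum_j\beta_ju_j=1$ and $\sum_k\nu_k\ell_k=25g$. By Lemma 5.1, any report of infeasibility is correct. The weight $w$ is well defined, because $h_\nu(T)>0$ means that an active floor hits $T$.

Each iteration multiplies $P$ by $1+wh_\beta(T)$, and multiplies $Q$ by at most $1-wh_\nu(T)$. So $PQ$ never increases, and $PQ\le M^2$ throughout.

All increments used in the updates lie in $[0,1/2]$, where $1+v\ge2^v$ and $1-v\ge4^{-v}$. At the start of an iteration some floor is active, so $Q\ge4^{-N}$. Also $P\ge2^{x_j}$ for every $j$. Hence
$$x_j\le2N+2\log_2M\le3N-1$$
at the start of every iteration, and $x_j\le3N$ at its end. The returned function therefore satisfies every ceiling. It also has $y_k\ge N$ for all $k$, which says that $c(A_k)/(3N)\ge\ell_k/(75g)$.

**4. Running time.** Each iteration raises some $x_j$ or some active $y_k$ by exactly $1/2$. This can happen at most $6N$ times per ceiling and $2N$ times per floor. So there are at most $6NM$ iterations. Each $w$ is an input number divided by $2$ or by $50g$, and each $P_j,Q_k$ is a product of at most $6NM$ rationals of polynomial length. All numbers thus have polynomial bit length. ∎

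### B.3 Theorem 5.3: Polynomial-Time Learning

*Proof of Theorem 5.3.* Draw $m$ examples. Each $(S,\ell,u)$ gives a floor $(S,\ell)$ and, if $u<\infty$, a ceiling $(S,u)$. Apply Theorem 5.2, and pass on any report of infeasibility. Otherwise we obtain $c=\sum_Tw_T\mathbf 1[\,\cdot\text{ hits }T]$, where we keep only terms with $w_T>0$ and $T\ne\emptyset$.

**1. Subsample the terms.** Let $r=\lceil27n\ln(4m/\delta)\rceil$. If $c=0$, put $\tilde c=0$. Otherwise define
$$s_T=w_T\sum_{i\in T}\frac1{c(\{i\})},\qquad\Sigma=\sum_Ts_T.$$
Exchanging the sums shows that $\Sigma\le n$. Draw $r$ terms independently with probabilities $s_T/\Sigma$. Give each drawn term the weight $w_T\Sigma/(rs_T)$, and call their sum $\tilde c$. Then $\mathbb E\tilde c(S)=c(S)$ for every $S$.

If $i\in S\cap T$, the weight of a drawn copy of $T$ is at most $\Sigma\,c(\{i\})/r\le nc(S)/r$. The multiplicative Chernoff bound gives
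$$\Pr\big[|\tilde c(S)-c(S)|>c(S)/3\big]\le2\exp(-r/(27n))\le\delta/(2m).$$
When $c(S)=0$, we have $\tilde c(S)=0$ surely.

Return $h=\frac34\tilde c$. With probability at least $1-\delta/2$, we have $c/2\le h\le c$ on all sampled sets. In that case $h(S)\le u$ and $\ell\le150g\,h(S)$ on every example.

**2. Generalize.** Say that a hypothesis *errs* on $(S,\ell,u)$ if one of these two inequalities fails. We count the error patterns of $r$-term coverage functions on $2m$ examples.

There are at most $2^{nr}$ choices of $T_1,\dots,T_r$. Once they are fixed, the examples impose at most $4m$ affine inequalities on the $r$ weights. These have at most $\sum_{i\le r}\binom{4m}i\le(4m+1)^r$ satisfaction patterns [7]. So the number of error patterns is at most $\Gamma=2^{nr}(4m+1)^r$.

The double-sampling bound [5] states that, for $m\ge8/\varepsilon$, the probability that some hypothesis has error above $\varepsilon$ but makes no error on the sample is at most $2\Gamma\,2^{-\varepsilon m/2}$. This is at most $\delta/2$ when
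$$\varepsilon m/2\ge r\big(n+\log_2(4m+1)\big)+\log_2(4/\delta).$$
The condition holds for $m=\lceil CnL(n+L)/\varepsilon\rceil$ with a sufficiently large absolute constant $C$, and then $r=O(nL)$. A union bound over the two steps finishes the proof. ∎

### B.4 Corollary 5.4: Learning from Comparisons

As in [4], we use sampled sets as landmarks and learn separators between pairs of them.

*Proof of Corollary 5.4.* Let $\alpha=150g$.

**1. Choose landmarks.** Divide the possible values into the classes $\{0\}$ and $(2^{s-1},2^s]$ for $s\in\mathbb Z$. For nonempty $S$, the value $f(S)$ lies between $\max_{i\in S}f(\{i\})$ and $n$ times that number. So at most $\kappa=1+n(\lceil\log_2n\rceil+1)$ classes occur.

Draw $p=\lceil16\kappa/(\varepsilon\delta)\rceil$ landmarks from $\mathcal D$. Call $S$ *typical* if its class contains both a landmark value at most $f(S)$ and one at least $f(S)$. An atypical fresh set is the unique maximum or unique minimum of its class among $p+1$ independent draws. By exchangeability, this has probability at most $2\kappa/(p+1)$. By Markov's inequality, with probability at least $1-\delta/2$ the atypical sets have mass at most $\varepsilon/4$.

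**2. Learn separators.** For each pair of landmarks $X,Y$ with $f(X)<f(Y)$, use comparisons to turn fresh sets into interval examples:
$$S\mapsto\begin{cases}(S,0,1)&\text{if }f(S)\le f(X),\\(S,2\alpha,\infty)&\text{if }f(S)\ge f(Y),\\(S,0,\infty)&\text{otherwise.}\end{cases}$$
Run Theorem 5.3 with error $\varepsilon/(4p)$ and failure probability $\delta/(2p^2)$. If $f(Y)>2\alpha f(X)$, then $2\alpha f/f(Y)$ is consistent with all these examples, so the run returns a hypothesis.

For each $X$ with at least one such returned hypothesis, keep one whose $Y$ has the smallest value, and call it $h_X$. Define
$$H(S)=\#\{X:h_X\text{ is kept and }h_X(S)>1\}.$$
Call $S$ *good* if it is typical and no kept hypothesis errs on it. With probability at least $1-\delta$, good sets have mass at least $1-\varepsilon/2$.

**3. Compare good sets.** Let $S,S'$ be good, with $f(S')>8\alpha f(S)$. There are landmarks $X,Y$ with
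$$f(S)\le f(X)\le2f(S),\qquad f(S')/2\le f(Y)\le f(S').$$
Then $f(Y)>2\alpha f(X)$. So $h_X$ is kept, and its upper landmark has value at most $f(Y)\le f(S')$. Hence $h_X(S)\le1$ and $h_X(S')\ge2$, and $X$ is counted in $H(S')$ but not in $H(S)$.

Any landmark $X'$ counted in $H(S)$ has $f(X')<f(S)\le f(X)$. The run for $(X',Y)$ therefore also returns a hypothesis, and the same reasoning gives $h_{X'}(S')\ge2$. So $X'$ is counted in $H(S')$ as well. Thus $H(S')>H(S)$. Two draws from $\mathcal D$ are both good with probability at least $1-\varepsilon$, and $8\alpha=1200g$. ∎
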